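\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,fullpage,hyperref}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\topt}{t_{\mathrm{opt}}}

\begin{document}
\title{Fastest mixing perturbations of volume-preserving maps and interval exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a map $T$ can be made to mix if each image $Ty$ may be displaced by at most $\delta$. For every Borel map of a cube that preserves Lebesgue measure, we determine the least mixing time of a volume-preserving stochastic perturbation of this kind, up to a factor $O(\log^4(1/\delta))$. It is the reciprocal of the infimum of $\|f\circ T-zf\|_1+\delta\Var f$ over $|z|=1$ and normalised functions $f$ of zero average. For almost every interval exchange with a given irreducible permutation of genus $g$, this time is $\delta^{-\kappa+o(1)}$, where $\kappa=r/(2r-2)$ and $r\in\{2g,2g+1\}$ is explicit. For these maps the largest attainable spectral gap is $\delta^{\kappa+o(1)}$, both for (a) kernels with a sufficiently generous polynomial bound on their $L^2$ norm and (b) perturbations of the map with additive noise whose amplitude lies between a fixed power of $\delta$ and a small multiple of $\delta$. Centred noise alone is slower by a power of $\delta$.
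\end{abstract}

[{\bf MSC2020}]: 37H30, 37A25, 37E05, 60J10

\section{Introduction}

A small change in a dynamical system can have a large effect on its rate of convergence to equilibrium. When the change is ours to choose, as in the design of a mixing device, we would like to know the best rate that a given budget allows, and which feature of the original dynamics limits it.

Antown, Froyland and Galatolo \cite{AFG}, building on \cite{ADF}, solved the infinitesimal form of this problem for Markov Hilbert--Schmidt operators. They found the perturbation of the kernel, and the perturbation of a map with additive noise, that maximise the derivative of the spectral gap. Optimal linear response has since been developed for expanding maps \cite{FG}, stochastic differential equations \cite{DFGJN} and data-driven models \cite{FGP}, and finite local perturbations were optimised numerically in \cite{FGW}. A derivative identifies the best initial direction, but not how much can be gained in the end. For instance, the experiments in \cite[Section 8.2]{AFG} led its authors to suggest that warping an interval exchange on small scales improves on rigid cutting and shuffling. The size of the improvement was left open.

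The present work treats the global problem. For an arbitrary Borel map $T$ of a cube that preserves Lebesgue measure, let $\topt(\delta)$ be the least mixing time of a volume-preserving Markov kernel that sends each $y$ to within $\delta$ of $Ty$. We prove that
\[
\frac{c}{\Phi_T(\delta)}\le\topt(\delta)\le\frac{C\log^4(1/\delta)}{\Phi_T(\delta)},
\]
where $\Phi_T(\delta)$, defined in \eqref{Phi}, measures how close $T$ comes to having an eigenfunction of bounded variation. The constants depend only on the dimension. Thus approximate eigenfunctions are, up to logarithms, the only obstruction to fast mixing.

We then evaluate $\Phi_T$ for almost every irreducible interval exchange, and find the exponent of the optimal spectral gap for both kernel and map perturbations. For the permutation $(4321)$ used in \cite{AFG} and almost all lengths, centred noise of amplitude $\epsilon$ gives a gap of at most $\epsilon^{8/9-o(1)}$. An explicit deformation of the map of size $O(\epsilon)$ raises the gap to $\epsilon^{2/3+o(1)}$, and no deformation of that size has a better exponent. We measure perturbations in the supremum norm, whereas \cite{AFG} uses $L^2$. Our almost-everywhere statements do not cover the particular self-similar lengths chosen there.

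The closest earlier result is the theorem of Chen, Lov\'asz and Pak \cite{CLP}, based on the flows of Leighton and Rao \cite{LR}. It says that the fastest lift of a finite Markov chain mixes in the inverse conductance, up to a logarithm; see also \cite{DHN,ATS,RS}. There mixing is defined by stopping rules, which do not see periodicity. A perturbed dynamical system cannot pause, and near-periodicity turns out to be decisive: conductance gives the wrong power of $\delta$ for almost every interval exchange (Remark \ref{rem:cond}). Our main tool is a flow theorem for walks of exactly prescribed length. In it, conductance is replaced by a twisted Cheeger constant, related to the constants for magnetic Laplacians in \cite{LLPP}.

For diffusion without control, the role of regular eigenfunctions was discovered in \cite{CKRZ}, and quantitative bounds appear in \cite{FI}. Interval exchanges with diffusion are studied numerically and heuristically in \cite{ANK,WC,LHL}. Their weak mixing \cite{AF} and its quantitative forms \cite{AFS} rest on Veech's criterion \cite{V84}. We use a version of that criterion at a single scale, together with a count of return times that is precise enough to give the exact exponent. Mixing exponents of Diophantine origin are known for some uncontrolled finite chains \cite{APW,FeG}.

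The paper is organised as follows. In Section \ref{sec:gen} we prove the formula for the optimal mixing time (Theorem \ref{thm:main}). In Section \ref{sec:iet} we apply it to interval exchanges (Theorem \ref{thm:iet}). In Section \ref{sec:gap} we optimise their spectral gap (Theorem \ref{thm:gap}). The appendices contain the proofs of the flow theorem and of the Diophantine estimate.

\section{The optimal mixing time of a volume-preserving map}\label{sec:gen}

In this section we set up the optimisation problem and solve it up to logarithmic factors.

\subsection{Perturbations of finite size}

Let $X=[0,1)^D$, with Lebesgue measure $m$ and the supremum distance, and let $T:X\to X$ be a Borel map preserving $m$. A stochastic kernel is a nonnegative $k\in L^2(X^2)$ with $\int k(x,y)\,dx=1$. It acts on complex functions by $Lf(x)=\int k(x,y)f(y)\,dy$.

\begin{definition}
A stochastic kernel $k$ is a \emph{$\delta$-perturbation} of $T$ if $k(x,y)=0$ whenever $|x-Ty|>\delta$. It is \emph{volume-preserving} if $L\mathbf 1=\mathbf 1$. Its \emph{mixing time} is
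\[
t(k):=\inf\Big\{n:\ \|L^nf\|_1\le\tfrac12\|f\|_1\text{ for all }f\in L^1\text{ with }\textstyle\int f\,dm=0\Big\}.
\]
Its \emph{spectral gap} $\gamma(k)$ is minus the logarithm of the spectral radius of $L$ on the space $V$ of zero-average functions in $L^2$.
\end{definition}

Testing on eigenfunctions gives $\gamma(k)\ge(\log2)/t(k)$.

\begin{problem}\label{pr:1}
Find the minimum $\topt(\delta)$ of $t(k)$ over all volume-preserving $\delta$-perturbations of $T$.
\end{problem}

Write $\Var f$ for the total variation of $f$ in the open cube, and define
\begin{equation}\label{Phi}
\Phi_T(\delta):=\inf\Big\{\|f\circ T-zf\|_1+\delta\Var f:\ |z|=1,\ \textstyle\int f\,dm=0,\ \|f\|_1=1\Big\}.
\end{equation}

\begin{theorem}[Optimal mixing time]\label{thm:main}
There are $c,C,A_0>0$, depending only on $D$, such that for every Borel map $T$ preserving $m$ and every $0<\delta\le1/2$,
\[
\frac{c}{\Phi_T(\delta)}\le\topt(\delta)\le\frac{C\log^4(1/\delta)}{\Phi_T(\delta)}.
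\]
The upper bound is achieved by a kernel with $\|k\|_2\le\delta^{-A_0}$. The lower bound also holds if a different volume-preserving $\delta$-perturbation is used at each step.
\end{theorem}

The Poincar\'e inequality gives $\Phi_T(\delta)\ge c\delta$. A nonconstant eigenfunction of bounded variation gives $\Phi_T(\delta)=O(\delta)$. Hence:

\begin{corollary}
Every such $T$ has $\topt(\delta)\le C\delta^{-1}\log^4(1/\delta)$. This is sharp up to the logarithm if $T$ has a nonconstant eigenfunction of bounded variation.
\end{corollary}

\subsection{Walks of prescribed length}

A \emph{network} is a finite directed multigraph $(\cV,\cE)$ with $|\cV|\ge2$, together with a positive probability vector $Q$ on $\cE$ such that
\[
\sum_{e^-=v}Q(e)=\sum_{e^+=v}Q(e)=:\mu(v)>0\qquad(v\in\cV).
\]
Here $e^-$ and $e^+$ are the tail and head of $e$. Walks follow the directions of the edges, and the length of a walk is its number of edges. For $f:\cV\to\mathbb C$ and $|z|=1$, set
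\[
E_z(f):=\sum_eQ(e)|f(e^+)-zf(e^-)|,\qquad
\phi:=\min\{E_z(f):|z|=1,\ \mu(f)=0,\ \mu(|f|)=1\}.
\]
We call $\phi$ the \emph{twisted Cheeger constant}. Let $\mu_*=\min_v\mu(v)$.

\begin{theorem}\label{thm:flow}
There are absolute constants $C_0,C,K\ge1$ with the following property. Suppose $\phi>0$ and put $R_0=C_0\phi^{-1}\log(1/\mu_*)$. Then there are an integer $1\le M\le CR_0\log^3R_0$ and a probability measure $\nu$ on walks of length exactly $M$ such that
\begin{enumerate}
\item[(i)] the two endpoints of the walk are independent, each with law $\mu$;
\item[(ii)] the expected number $n(e)$ of traversals of each edge $e$ is at most $KMQ(e)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:flow}.
\end{proof}

We turn these walks into a kernel by adapting the lift of \cite{CLP}. The additional states of the lift are stored in the fine position of the point.

\begin{proposition}\label{prop:lift}
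In the setting of Theorem \ref{thm:flow}, let $X$ be partitioned into Borel sets $A_e$ with $m(A_e)=Q(e)$, and put $X_v=\bigcup_{e^-=v}A_e$. There is a volume-preserving stochastic kernel $k$ that sends each $A_e$ into $X_{e^+}$ and satisfies
\[
t(k)\le CM,\qquad\|k\|_2^2\le2M(|\cV|^2+|\cE|).
\]
\end{proposition}

\begin{proof}
By Carath\'eodory's theorem we may assume that $\nu$ charges at most $|\cV|^2+|\cE|$ walks. Put $p=1/(8KM)$. We define a finite Markov chain with two kinds of states. Over each edge $e$ there is a \emph{free} state of weight $Q(e)-pn(e)>0$. For each charged walk $w$ and $1\le i\le M$ there is a \emph{guided} state $(w,i)$ of weight $p\nu(w)$, lying over the $i$th edge of $w$. The weights $\hat\mu(a)$ of the states over $e$ add up to $Q(e)$.

Say that a free state over $e$ starts at $e^-$ and ends at $e^+$, that $(w,1)$ starts at the first vertex of $w$, and that $(w,M)$ ends at its last vertex. The states starting at $v$ and those ending at $v$ have the same total weight $\mu'(v)\le\mu(v)$. Indeed, both totals equal $\mu(v)$ minus $p$ times the expected number of visits of $w$ to $v$ at times $1,\dots,M-1$.

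From $(w,i)$ with $i<M$, the chain moves to $(w,i+1)$. From a state ending at $v$, it moves to a state $a$ starting at $v$ with probability $\hat\mu(a)/\mu'(v)$. The resulting transition matrix $P$ preserves $\hat\mu$.

At each move of the second kind, the chain enters a walk with probability $p\mu(v)/\mu'(v)\ge p$. By (i), the last vertex of that walk has law $\mu$, independently of the time and place of entry. The state that follows the walk therefore has a fixed law, which dominates $\hat\mu$ on the free states. This law is within $pM\le1/8$ of $\hat\mu$ in total variation, and remains so at later times. From any initial state, the probability that this stage has not been reached by time $n=2M+\lceil3/p\rceil$ is at most $e^{-3}<1/8$. Thus
\begin{equation}\label{tv}
\sum_b|P^n(a,b)-\hat\mu(b)|\le1/2\quad\text{for every state }a.
\end{equation}

Split each $A_e$ into sets $A_a$ of measure $\hat\mu(a)$, one for each state $a$ over $e$. Let $k(x,y)=P(a,b)/\hat\mu(b)$ for $y\in A_a$ and $x\in A_b$. This kernel preserves volume and sends $A_e$ into $X_{e^+}$, and \eqref{tv} gives $t(k)\le n$. Finally, $\hat\mu(a)P(a,b)\le\hat\mu(b)$, so $\|k\|_2^2\le\sum_{a,b}P(a,b)$, which is the number of states.
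\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Partition $X$ into cubes $X_v$, $v\in\cV$, of side $h=1/\lceil2/\delta\rceil\in[\delta/3,\delta/2]$. Two cubes are adjacent if they share a face.

\paragraph{Upper bound.}
Let $W$ be the symmetric stochastic matrix with $W(v,v')=1/(4D)$ for adjacent cubes and all remaining mass on the diagonal. Take as edges the triples $e=(u,v,v')$ for which
\[
Q(e):=m(X_u\cap T^{-1}X_v)\,W(v,v')>0,
\]
with $e^-=u$ and $e^+=v'$. Since $T$ preserves $m$, this is a network with $\mu\equiv h^D$.

Regard $f:\cV\to\mathbb C$ as a function on $X$. The edges with $v'=v$ give $\|f\circ T-zf\|_1\le2E_z(f)$. By the triangle inequality,
\[
\frac{h}{2D}\Var f=\sum_{v,v'}h^DW(v,v')|f(v')-f(v)|\le3E_z(f).
\]
Hence $\phi\ge c\Phi_T(\delta)\ge c'\delta$, and Theorem \ref{thm:flow} applies with $M\le C\log^4(1/\delta)/\Phi_T(\delta)$.

Split each $X_u\cap T^{-1}X_v$ into sets $A_{(u,v,v')}$ of the required measures and apply Proposition \ref{prop:lift}. If $y\in A_{(u,v,v')}$, then $Ty\in X_v$ and the kernel sends $y$ into $X_{v'}$. The displacement is at most $2h\le\delta$. The bound on $\|k\|_2$ follows because $M$, $|\cV|$ and $|\cE|$ are polynomially bounded in $1/\delta$.

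\paragraph{Lower bound.}
If $Y,Y'$ are uniformly distributed on $X$ and $|Y-Y'|\le\delta$, then
\begin{equation}\label{bv}
\mathbb E|f(Y)-f(Y')|\le C\delta\Var f.
\end{equation}
To see this, let $f_h$ be the average of $f$ on each cube. The Poincar\'e inequality, on single cubes and on adjacent pairs, gives $\|f-f_h\|_1\le Ch\Var f$ and $\Var f_h\le C\Var f$. Moreover $|f_h(Y)-f_h(Y')|$ is at most the sum of the jumps of $f_h$ across the faces within $5h$ of $Y$. This sum has expectation at most $Ch\Var f_h$, proving \eqref{bv}.

Let $(Y_j)$ be the chain driven by volume-preserving $\delta$-perturbations $L_1,L_2,\dots$, with $Y_0$ uniform, and let $f,z$ be as in \eqref{Phi}. Then $\mathbb E[f(Y_0)\mid Y_n]=(L_n\cdots L_1f)(Y_n)$. Applying \eqref{bv} to the pairs $Y_{j+1},TY_j$ gives
\[
\|f-z^nL_n\cdots L_1f\|_1\le\mathbb E|f(Y_n)-z^nf(Y_0)|\le Cn\big(\|f\circ T-zf\|_1+\delta\Var f\big).
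\]
At the mixing time the left side is at least $1/2$. \qed

\section{Application to interval exchange maps}\label{sec:iet}

In this section we compute $\Phi_T$ for a typical interval exchange of $[0,1)$.

Let $\sigma$ be an irreducible permutation of $d\ge2$ letters, given by a top order and a bottom order. Define an antisymmetric matrix by
\[
(\Omega_\sigma\tau)_\alpha=\sum_{\beta\text{ before }\alpha\text{ in the bottom order}}\tau_\beta\ -\sum_{\beta\text{ before }\alpha\text{ in the top order}}\tau_\beta .
\]
Given positive lengths $\lambda_\alpha$ with sum $1$, arrange intervals of these lengths in the top order. The map $T$ translates the interval labelled $\alpha$ by $(\Omega_\sigma\lambda)_\alpha$. The rank of $\Omega_\sigma$ is $2g$, where $g$ is the genus. Put
\[
r:=\dim(\ran\Omega_\sigma+\bR\mathbf 1)\in\{2g,2g+1\},\qquad\kappa:=\frac{r}{2r-2},
\]
where $\mathbf 1=(1,\dots,1)$. The permutations $(21)$, $(321)$ and $(4321)$ have $\kappa=1$, $3/4$ and $2/3$, respectively.

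\begin{theorem}\label{thm:iet}
For every irreducible $\sigma$ and Lebesgue almost every $\lambda$,
\[
\Phi_T(\delta)=\delta^{\kappa+o(1)}\quad\text{and}\quad\topt(\delta)=\delta^{-\kappa+o(1)}\qquad(\delta\to0).
\]
\end{theorem}

\subsection{Renormalisation and return times}

We recall some standard facts; see \cite{V82,Yo}. Let $U$ be the set of $d-1$ interior endpoints of the exchanged intervals, and $U'$ the corresponding set for their images. Almost every $T$ has no connections, meaning that $T^iU'\cap U=\emptyset$ for all $i\ge0$.

Step $n$ of Rauzy--Veech induction is the first return map of $T$ to an interval $J=[0,|J|)$. It exchanges $d$ intervals $I_\alpha$, with permutation $\sigma_n$ and return times $q=(q_\alpha)$. The \emph{floors} $T^iI_\alpha$, $0\le i<q_\alpha$, are intervals that partition $[0,1)$. We write $\lev(x)=i$ for $x\in T^iI_\alpha$. There is a nonnegative $B_n\in SL(d,\bZ)$, depending only on the path followed in the Rauzy diagram, such that
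\begin{equation}\label{rv}
q=B_n\mathbf 1,\qquad\lambda=B_n^{\top}(|I_\alpha|)_\alpha,\qquad\Omega_{\sigma_n}=B_n\Omega_\sigma B_n^{\top}.
\end{equation}
The set of $\lambda$ that follow a given path has normalised measure $1/\prod_\alpha q_\alpha$.

\begin{lemma}\label{lem:bal}
There are $c,C>0$, depending only on $\sigma$, such that almost every $\lambda$ has an increasing sequence of steps $n_j$ with the following properties. The numbers $N=N_j:=\min_\alpha q_\alpha$ tend to infinity, $N_{j+1}=N_j^{1+o(1)}$, and at each of these steps
\begin{enumerate}
\item[(i)] $N\le q_\alpha\le CN$ and $c/N\le|I_\alpha|\le1/N$ for all $\alpha$;
\item[(ii)] for $0\le i\le cN$ the map $T^i$ is a translation on $J$, and the intervals $T^iJ$ are disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a loop $\Gamma$ in the Rauzy diagram whose matrix is positive and whose first and last arrows have opposite types. Let $n_j$ be the steps preceded by $\Gamma\Gamma$ and followed by $\Gamma$. Positivity makes the return times comparable at steps $n_j-|\Gamma|$ and $n_j$, and the lengths comparable at step $n_j$. Since $\sum q_\alpha|I_\alpha|=1$, we get (i). Positivity also puts $J$ inside the leftmost exchanged interval of step $n_j-|\Gamma|$, which gives (ii).

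Zorich's acceleration has an ergodic invariant probability equivalent to Lebesgue measure, for which the logarithm of the norm of the cocycle is integrable \cite{Zo}. By the ergodic theorem, $-j^{-1}\log|J|$ has a finite positive limit along the steps $n_j$. Hence so does $j^{-1}\log N_j$.
\end{proof}

From now on we work only at these steps, with $j$ large. Let $\|\theta\|$ be the distance from $\theta\in\bR$ to $\bZ$, and define
\[
\eta=\eta(q):=\min\Big\{\max_\alpha\|\theta q_\alpha\|:\ \|\theta\|\ge\frac1{2\max_\alpha q_\alpha}\Big\}.
\]
By this definition, for $|\theta|\le1/2$,
\begin{equation}\label{small}
\max_\alpha\|\theta q_\alpha\|<\eta\quad\Longrightarrow\quad\|\theta q_\alpha\|=|\theta|q_\alpha\ \text{ for all }\alpha.
\end{equation}

\begin{proposition}\label{prop:dio}
For almost every $\lambda$ and all large $j$,
\[
N^{-1/(r-1)}(\log N)^{-2}\le\eta\le CN^{-1/(r-1)}.
\]
In particular, $\eta/N=N^{-2\kappa+o(1)}$.
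\end{proposition}
\begin{proof}
See Appendix \ref{app:dio}.
\end{proof}

\subsection{Approximate eigenfunctions}

Let $\theta_0$ attain the minimum defining $\eta$. Put $z_0=\exp(2\pi i\theta_0)$ and $F(x)=z_0^{\lev(x)}$. An orbit returns to $J$ at most once in $N$ steps, so
\begin{equation}\label{Forbit}
|F(T^ix)-z_0^iF(x)|\le C\eta\quad(0\le i\le N),\qquad\|F\circ T-z_0F\|_1\le C\eta/N.
\end{equation}

\begin{lemma}\label{lem:jump}
The values of $F$ on two adjacent floors differ by at most $C\eta$.
\end{lemma}

\begin{proof}
For $x\in(0,1)$ let $\Delta(x)=\lev(x)-\lev(x^-)$. It suffices to write $\Delta(x)$ as a combination of the $q_\alpha$ with bounded integer coefficients. We have $\Delta=0$ on $(0,|J|)$. The number $\Delta(|J|)=\lev(|J|)$ is a return time of the preceding induction step, so it has the form $q_\alpha$ or $q_\alpha-q_\beta$.

The map $T$ is a bijection from $(0,1)\setminus U$ to $(0,1)\setminus U'$, and is locally a translation there. For $y\in(0,1)\setminus U$ we therefore have $\Delta(Ty)=\Delta(y)$, unless $Ty\in\overline J$. In that case the two differ by a number of the form $\pm q_\alpha$ or $q_\alpha-q_\beta$. As there are no connections, either the forward orbit of $x$ avoids $U$ or its backward orbit avoids $U'$. Following that orbit to its first visit to $\overline J$ proves the claim.
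\end{proof}

\begin{proposition}\label{prop:Phi}
We have $c\eta/N\le\Phi_T(N^{-2})\le C\eta/N$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:jump} gives $\Var F\le C\eta N$. Also $|1-z_0||\int F\,dm|\le C\eta/N$ by \eqref{Forbit}, so $|\int F\,dm|\le C\eta$. Testing \eqref{Phi} with a multiple of $F-\int F\,dm$ gives the upper bound.

For the lower bound, take $f$ and $z=\exp(2\pi i\theta)$ as in \eqref{Phi}, with $|\theta|\le1/2$. Write
\[
\|f\circ T-zf\|_1+N^{-2}\Var f=\zeta/N,
\]
and suppose that $\zeta<c_1\eta$ for a small constant $c_1$. If $I,TI,\dots,T^{i-1}I$ are disjoint, telescoping gives
\begin{equation}\label{tele}
\int_I|f\circ T^i-z^if|\,dm\le\zeta/N.
\end{equation}
On one of the intervals in Lemma \ref{lem:bal}(ii), the essential oscillation of $f$ is at most $C\zeta$. By \eqref{tele} there is a constant $a$ with $\int_J|f-a|\,dm\le C\zeta/N$. Using \eqref{tele} again,
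\[
\int_{I_\alpha}|f\circ T^i-z^ia|\,dm\le C\zeta/N\qquad(0\le i\le q_\alpha).
\]
Summing over the floors yields $\|f-az^{\lev}\|_1\le C\zeta$, so $1/2\le|a|\le2$. Taking $i=q_\alpha$, for which $T^iI_\alpha\subset J$, yields $\|\theta q_\alpha\|\le C\zeta$. By \eqref{small}, $|z^{\lev}-1|\le C\zeta$ everywhere. Thus $\|f-a\|_1\le C\zeta$, which contradicts $\int f\,dm=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iet}]
Propositions \ref{prop:dio} and \ref{prop:Phi} give the formula for $\Phi_T$ along $\delta=N_j^{-2}$. It extends to all $\delta\to0$ because $\Phi_T$ is nondecreasing and $N_{j+1}=N_j^{1+o(1)}$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:cond}
If $z=1$, the proof of Proposition \ref{prop:Phi} reaches a contradiction as soon as $\zeta$ is below a small constant. So the ordinary conductance, obtained by fixing $z=1$ in \eqref{Phi}, is at least $\delta^{1/2+o(1)}$. Since $\kappa>1/2$, Theorem \ref{thm:main} would be false without the phase $z$.
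\end{remark}

\section{Optimal spectral gap for kernel and map perturbations}\label{sec:gap}

In this section we turn to the spectral gap, which is the objective used in \cite{AFG}, and we no longer require perturbations to preserve volume. A lower bound on the mixing time does not bound the gap of a non-normal operator, so a separate argument is needed.

Fix a bounded probability density $\rho$ supported in $[-1,1]$. For a Borel map $S:[0,1)\to[0,1)$, let $k_{S,\epsilon}$ be the kernel of the process
\[
x_{n+1}=S(x_n)\mathbin{\hat+}\epsilon\omega_n .
\]
Here the $\omega_n$ are independent with density $\rho$, and $\hat+$ denotes addition with reflection at $0$ and $1$, as in \cite{AFG}. For $\epsilon\le1$ we have $\|k_{S,\epsilon}\|_2^2\le\|k_{S,\epsilon}\|_\infty\le C/\epsilon$.

\begin{problem}\label{pr:2}
Maximise $\gamma(k)$ over the $\delta$-perturbations of $T$ with $\|k\|_2\le\delta^{-A}$.
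\end{problem}

\begin{problem}\label{pr:3}
Maximise $\gamma(k_{S,\epsilon})$ over the Borel maps $S$ with $\sup|S-T|\le\delta$.
\end{problem}

\begin{theorem}\label{thm:gap}
For every irreducible $\sigma$ and almost every $\lambda$, the following hold as $\delta,\epsilon\to0$.
\begin{enumerate}
\item[(a)] For fixed $A\ge A_0$, the supremum in Problem \ref{pr:2} is $\delta^{\kappa+o(1)}$. The same is true if the kernels are required to preserve volume.
\item[(b)] For fixed $A>1$, the supremum in Problem \ref{pr:3} is $\delta^{\kappa+o(1)}$, uniformly for $\delta^A\le\epsilon\le\delta/(100d)$.
\item[(c)] If $\rho$ has mean zero, the unperturbed map satisfies $\gamma(k_{T,\epsilon})\le\epsilon^{4\kappa/3-o(1)}$.
\end{enumerate}
\end{theorem}

The lower bound in (a) follows from Theorems \ref{thm:main} and \ref{thm:iet}. We prove the three upper bounds next, and then the lower bound in (b).

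\subsection{Upper bounds from missing periods}

Put $\varrho=1/(N\log^3N)$. Call a sequence $x_{i+1}=Tx_i\mathbin{\hat+}\xi_i$ \emph{admissible} if every sum of at most $N$ consecutive $\xi_i$ has modulus at most $\varrho$.

\begin{lemma}\label{lem:period}
For almost every $\lambda$ and all large $j$, there is an integer $n$ between $cN/\eta$ and $CN/\eta$ such that no admissible sequence has $x_n=x_0$.
\end{lemma}

\begin{proof}
Marchese \cite[Theorem 1.3]{Mar} proved that, for a positive decreasing summable sequence $\varphi$ and almost every $\lambda$, the inequality $|T^iv-u|<\varphi(i)$ has finitely many solutions with $u\in U$ and $v\in U'$. Take $\varphi(i)$ of order $1/(i\log^2i)$. As there are no connections, for large $N$ we get
\begin{equation}\label{sep}
\dist(T^iU',U)>5\varrho\qquad(0\le i\le N).
\end{equation}

We claim that every admissible sequence satisfies
\begin{equation}\label{phase}
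|F(x_l)-z_0^lF(x_0)|\le C\eta\qquad(0\le l\le N).
\end{equation}
Points within $4\varrho$ of each other lie on the same floor or on adjacent floors. By \eqref{Forbit} and Lemma \ref{lem:jump}, an estimate of the form \eqref{phase} therefore holds on any stretch that stays within $4\varrho$ of a true orbit. In particular, it holds for a single step.

By irreducibility, a reflection can occur only at a step where $\dist(x_i,U)\le\varrho$. Up to and including the first time $i$ at which $\dist(x_i,U)\le\varrho$, the sequence stays within $\varrho$ of the orbit of $x_0$. Then $x_{i+1}$ is within $2\varrho$ of $U'\cup\{0,1\}$. Since $T(0)$ and $T(1^-)$ belong to $U'$, one of $x_{i+1},x_{i+2}$ is within $3\varrho$ of some $v\in U'$. By \eqref{sep} and induction, the sequence then stays within $4\varrho$ of the orbit of $v$ for $N$ steps. Thus $x_0,\dots,x_l$ splits into at most four stretches of the above kind, which proves \eqref{phase}.

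If $x_n=x_0$, it follows that $|z_0^n-1|\le C\eta(1+n/N)$. This is less than $1$ when $n\le c_2N/\eta$, for a small constant $c_2$. On the other hand, $\|\theta_0\|\ge c/N$, so any $CN$ consecutive integers include one with $|z_0^n-1|\ge1$. Since $\eta\to0$, there is such an $n$ between $c_2N/(2\eta)$ and $c_2N/\eta$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:gap}]
The nonzero eigenvalues of $L$, with multiplicity, are $1$ together with those of $L|_V$. Their squared moduli sum to at most $\|k\|_2^2$. For $n\ge2$ their $n$th powers sum to
\[
\tr L^n=\int k(x_1,x_0)k(x_2,x_1)\cdots k(x_0,x_{n-1})\,dx_0\cdots dx_{n-1};
\]
see \cite{Si}. Hence $|\tr L^n-1|\le e^{-\gamma(k)(n-2)}\|k\|_2^2$. Take $n$ from Lemma \ref{lem:period}. If $\tr L^n\le1/2$, then
\begin{equation}\label{gapbound}
\gamma(k)\le C\frac{\eta}{N}\log\big(2\|k\|_2^2\big).
\end{equation}

For (a), choose the largest $N=N_j$ with $N\delta\le\varrho$. Then $N=\delta^{-1/2+o(1)}$. Every sequence with $|x_{i+1}-Tx_i|\le\delta$ is admissible, so the trace vanishes, and \eqref{gapbound} gives $\gamma(k)\le\delta^{\kappa-o(1)}$. This also covers (b), since $k_{S,\epsilon}$ is then a $2\delta$-perturbation with polynomially bounded norm.

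For (c), choose the largest $N=N_j$ with $\epsilon\sqrt N\log(1/\epsilon)\le\varrho$. Then $N=\epsilon^{-2/3+o(1)}$. The trace equals $\mathbb E\,k_{T,\epsilon}(x_0,x_{n-1})$, where the process starts from a uniform point $x_0$. By Lemma \ref{lem:period}, the integrand vanishes unless some sum of at most $N$ consecutive terms $\epsilon\omega_i$ exceeds $\varrho/2$ in modulus. Hoeffding's inequality gives
\[
\tr L^n\le C\epsilon^{-1}nN\exp\big(-\tfrac18\log^2(1/\epsilon)\big)\longrightarrow0,
\]
and (c) follows from \eqref{gapbound}.
\end{proof}

\subsection{An explicit map perturbation with the optimal exponent}

The perturbation creates $d$ cycles of lengths $q_\alpha$ that pass close to a common point. The noise makes the orbit change cycle there, but only once in about $1/\eta$ turns. This persistence is in the spirit of \cite{DHN}.

\paragraph{The cycles.}
Choose the smallest $N=N_j$ with $N^2\delta\ge C_1$, for a large constant $C_1$. Then $N=\delta^{-1/2+o(1)}$, so $\delta=o(1/N)$. Put $H=\lfloor cN/2\rfloor$, with $c$ as in Lemma \ref{lem:bal}(ii). We take $C_1$ so large that $|J|/H\le\delta/10$. The intervals $T^iJ$ with $i<2H$, together with the floors of level at least $2H$, partition $[0,1)$. Call them \emph{slabs}. The map $T$ is a translation on each slab.

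Let $y_\alpha$ be the midpoint of $I_\alpha$. Let $y_{\alpha,i}\in J$ move linearly from $T^{q_\alpha}y_\alpha$ at $i=0$ to the midpoint of $J$ at $i=H$, then linearly to $y_\alpha$ at $i=2H$, and stay there afterwards. Put $x_{\alpha,i}=T^iy_{\alpha,i}$ for $0\le i<q_\alpha$. Reading $i$ modulo $q_\alpha$, we have
\[
|x_{\alpha,i+1}-Tx_{\alpha,i}|\le\delta/10,
\]
and $x_{\alpha,H}$ does not depend on $\alpha$. Each slab contains at most $d$ of these points, all at distance at least $c'/N$ from its ends. Move them by at most $3d\epsilon\le0.03\delta$ to distinct points $\tilde x_{\alpha,i}$ of $3\epsilon\bZ$. The intervals $G_{\alpha,i}=[\tilde x_{\alpha,i}-\epsilon,\tilde x_{\alpha,i}+\epsilon]$ are then disjoint.

\paragraph{The map.}
Identify the letters with $\bZ/d\bZ$. Choose a subinterval $G'_\alpha\subset G_{\alpha,H-1}$ in which $\tilde x_{\alpha,H-1}+\epsilon\omega_0$ lies with probability $\eta$. Define
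\[
S=\tilde x_{\alpha+1,H}\ \text{ on }G'_\alpha,\qquad S=\tilde x_{\alpha,i+1}\ \text{ on }G_{\alpha,i}\setminus G'_\alpha .
\]
Next give each slab a target. In $T^iJ$, $i<2H$, the target is $\tilde x_{1,i}$. In any other slab it is the only point $\tilde x_{\alpha,i}$ that the slab contains. For $y$ outside $G=\bigcup G_{\alpha,i}$, let $S(y)$ be the point of $[Ty-\delta,Ty+\delta]$ nearest to the target of the slab containing $Ty$. Then $|S-T|\le\delta$ everywhere.

\begin{proposition}\label{prop:map}
If $0<\epsilon\le\delta/(100d)$ and $\delta$ is small, then $\gamma(k_{S,\epsilon})\ge c\eta/N=\delta^{\kappa+o(1)}$.
\end{proposition}

\begin{proof}
For $y\notin G$, the point $S(y)$ lies in the slab of $Ty$, at distance at least $\delta$ from its ends. The noise therefore keeps it in that slab. An orbit outside $G$ thus climbs one level at each step, and reaches $J$ within $CN$ steps. In the slabs $T^iJ$ its distance to the target decreases by at least $\delta/2$ at each step, until it enters $G$. This happens before level $2H$, because $H\delta\ge10|J|$.

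Consequently a power of $L$ maps $L^2$ into the span of the densities of $\tilde x_{\alpha,i}+\epsilon\omega_0$. On this span, $L$ is the finite Markov chain that runs round cycle $\alpha$ and switches to cycle $\alpha+1$ with probability $\eta$ at each turn. Its characteristic equation is
\[
\prod_\alpha(\Lambda^{q_\alpha}-1+\eta)=\eta^d,
\]
of which $\Lambda=1$ is a simple root.

Let $\Lambda=\exp\zeta$ be a root, where $\zeta=-s+2\pi i\theta$, $|\theta|\le1/2$ and $0\le s\le c_3\eta/N$. We show that $\zeta=0$ if $c_3$ is small. Put $u_\alpha=(\Lambda^{q_\alpha}-1)/\eta$, so that $\prod(1+u_\alpha)=1$. We have
\[
\eta^2|1+u_\alpha|^2=\big(|\Lambda|^{q_\alpha}-1+\eta\big)^2+4|\Lambda|^{q_\alpha}(1-\eta)\sin^2(\pi\theta q_\alpha).
\]
The first term on the right is at least $(1-Cc_3)\eta^2$. So each $|1+u_\alpha|^2$ is at least $1-Cc_3$, and, as their product is $1$, each is at most $1+C'c_3$. The identity now gives $\|\theta q_\alpha\|\le C\sqrt{c_3}\,\eta$. By \eqref{small}, $|\zeta|q_\alpha\le C\sqrt{c_3}\,\eta$. The $u_\alpha$ are therefore small, and
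\[
0=\sum_\alpha\log(1+u_\alpha)=\frac\zeta\eta\sum_\alpha q_\alpha\big(1+O(\sqrt{c_3})\big).
\]
Hence $\zeta=0$.
\end{proof}

This completes the proof of Theorem \ref{thm:gap}.

\appendix

\section{Proof of Theorem \ref{thm:flow}}\label{app:flow}

As in \cite{LR}, we argue by duality. We give the edges arbitrary costs, and look for cheap walks of length exactly $M$.

Since $\phi>0$ and $Q$ is a circulation, the network is strongly connected. Reversing all edges does not change $\phi$. We have $\phi\le2$, and we take $C_0$ so large that $R_0\ge1000/\phi$. From the definition of $\phi$ and the inequality $|1-z||\mu(f)|\le E_z(f)$, we get
\begin{equation}\label{poin}
\mu(|f-\mu(f)|)\le\frac{E_1(f)}\phi,\qquad
\mu(|f|)\le\Big(\frac2\phi+\frac1{|1-z|}\Big)E_z(f).
\end{equation}
Write $Q(b)=\sum_eQ(e)b(e)$. The increments $f(e^+)-f(e^-)$ have $Q$-average zero. So for real $f$ and $b\ge0$,
\begin{equation}\label{oneside}
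f(e^+)-f(e^-)\le b(e)\ \text{ for all }e\quad\Longrightarrow\quad E_1(f)\le2Q(b).
\end{equation}

In the next three lemmas we fix a \emph{cost} $\ell:\cE\to[1,\infty)$ with $Q(\ell)=2$. The cost of a walk is the sum of the costs of its edges, and $\dist(u,v)$ is the least cost of a walk from $u$ to $v$. The first lemma provides a hub. Its proof uses exponential weights, in the spirit of \cite{MPX}.

\begin{lemma}\label{lem:hub}
There are a vertex $o$ and, for each $v$, walks from $o$ to $v$ and from $v$ to $o$, each of length at most $R_0$, such that the sum of their costs has $\mu$-average at most $R_0$.
\end{lemma}

\begin{proof}
Put $\beta=\phi/16$ and $R_1=\beta^{-1}\log(4/\mu_*)$. Let $\mathcal U$ be the set of $u$ with $\mu\{v:\dist(u,v)\le R_1\}<1/4$. Suppose that $\mu(\mathcal U)\ge1/2$. For each $v$ define a probability on $\mathcal U$ by
\[
p_v(u)=\exp(-\beta\dist(u,v))/Z(v),
\]
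and let $\bar p=\sum_v\mu(v)p_v$. For each edge $e$ we have $p_{e^+}\ge\exp(-x(e))\,p_{e^-}$, where
\[
x(e)=\beta\ell(e)+\log Z(e^+)-\log Z(e^-).
\]
Hence $\|p_{e^+}-p_{e^-}\|_{TV}\le x(e)$. Since $Q(x)=2\beta$, applying \eqref{poin} to each coordinate gives $\sum_v\mu(v)\|p_v-\bar p\|_{TV}\le1/8$.

For $v\in\mathcal U$ we have $Z(v)\ge1$, so $p_v\{u:\dist(u,v)>R_1\}\le1/4$. Therefore
\[
\sum_{v\in\mathcal U}\mu(v)\,\bar p\{u:\dist(u,v)\le R_1\}\ge\frac38-\frac18=\frac14,
\]
contrary to the definition of $\mathcal U$. So $\mu(\mathcal U)<1/2$, and the same holds in the reversed network. We can thus choose $o$ whose outgoing and incoming balls of radius $R_1$ both have measure at least $1/4$.

Let $B_0$ be the outgoing ball. Given $B_i\supset B_0$ with $m_i=\mu(\cV\setminus B_i)>0$, put $\ell_i(e)=\ell(e)+1/m_i$ if $e^+\notin B_i$, and $\ell_i(e)=0$ otherwise. Then $Q(\ell_i)\le3$. Let $f(v)$ be the $\ell_i$-distance from $B_i$ to $v$. It vanishes on $B_0$, so \eqref{poin} and \eqref{oneside} give $\mu(f)\le24/\phi$. The set $B_{i+1}=\{f\le48/(\phi m_i)\}$ therefore has $m_{i+1}\le m_i/2$. Each of its vertices is reached from $B_i$ by a walk of length at most $48/\phi$ and $\ell$-cost at most $48/(\phi m_i)$.

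The sets $B_i$ exhaust $\cV$ after $I\le1+\log_2(1/\mu_*)$ stages. Concatenating, we obtain walks from $o$ to all vertices, of length at most $R_1+48I/\phi$. Stage $i$ is used only for destinations outside $B_i$, so the average cost obeys the same bound. Repeat the construction in the reversed network, and take $C_0$ large.
\end{proof}

The next lemma is the point at which the phases $z\ne1$ enter.

\begin{lemma}\label{lem:loop}
If $R\ge2R_0$ and $\|\theta\|\ge300/R$, there is a closed walk at $o$ of cost at most $6R$ whose length $s$ satisfies $\|\theta s\|>1/20$.
\end{lemma}

\begin{proof}
Suppose not. We build an approximate eigenfunction for $z=\exp(2\pi i\theta)$.

The function $h(v)=\dist(o,v)+\dist(v,o)$ has $\mu(h)\le R_0$, and $E_1(h)\le8$ by \eqref{oneside}. Averaging over $R'\in[R,2R]$, we find a set $B=\{h\le R'\}$ such that the edges with exactly one endpoint in $B$ have $Q$-measure at most $8/R$. Also $\mu(B)\ge1/2$. Call an edge \emph{good} if both its endpoints are in $B$ and its cost is at most $R$. Call it \emph{outer} if neither endpoint is in $B$, and \emph{bad} in all other cases. The bad edges have measure at most $10/R$.

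Let $l(v)$ be the length of a chosen cheapest walk from $o$ to $v$. Let $w$ be a walk from $u\in B$ to $v\in B$, of length $|w|$ and cost at most $2R$. Our supposition applies to the closed walk $o\to u\to v\to o$ that follows $w$, and to the closed walk $o\to v\to o$. Subtracting their lengths shows that $\theta(l(u)+|w|-l(v))$ is congruent modulo $1$ to a number
\[
a(w)\in[-1/10,1/10].
\]
If $w$ is split at a vertex of $B$ into $w_1$ and $w_2$, then $a(w)=a(w_1)+a(w_2)$. Indeed, the difference is an integer of modulus at most $3/10$.

In particular $a(e)$ is defined for good edges; set $a(e)=0$ for all other edges. A walk $w$ of good edges can be cut into at most $1+\ell(w)/R$ pieces of cost at most $2R$. Hence
\begin{equation}\label{run}
\Big|\sum_{e\in w}a(e)\Big|\le1+\ell(w)/R.
\end{equation}
Put $b=\ell/R+\mathbf 1_{\rm bad}$, so that $Q(b)\le12/R$. Every closed walk $w$ satisfies
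\begin{equation}\label{cyc}
\Big|\sum_{e\in w}a(e)\Big|\le\sum_{e\in w}b(e).
\end{equation}
If $w$ has a bad edge, this follows from \eqref{run}, because each maximal run of good edges is followed by a bad edge. If all its edges are good, apply \eqref{run} to high powers of $w$. Otherwise all its edges are outer, and the left side is zero.

By \eqref{cyc}, the maximum $\psi(v)$ of $\sum_{e\in w}(a-b)(e)$ over walks $w$ from $o$ to $v$ is finite. It satisfies
\[
y(e):=a(e)+\psi(e^-)-\psi(e^+)\le b(e).
\]
The circulation $Q$ is a nonnegative combination of cycles, so \eqref{cyc} also gives $Q(y)=Q(a)\ge-Q(b)$. Since $|y|\le2b-y$, we conclude that $Q(|y|)\le36/R$.

Define $f=\mathbf 1_B\exp(2\pi i(\theta l+\psi))$. The quantity $|f(e^+)-zf(e^-)|$ is at most $2\pi|y(e)|$ on good edges, at most $2$ on bad edges, and zero on outer edges. So $E_z(f)\le250/R$. As $|1-z|\ge4\|\theta\|\ge1200/R$, inequality \eqref{poin} gives
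\[
\frac12\le\mu(|f|)\le\frac{500}{\phi R}+\frac{250}{1200}<\frac12,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:exact}
Let $M=\lceil CR_0\log^3R_0\rceil$, with $C$ a large absolute constant. Every ordered pair of vertices can be joined by a walk of length exactly $M$, in such a way that the $\mu\otimes\mu$-average of the costs is at most $KM$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:loop} with $R=2R_0$ and $\theta=300/R$. This gives a closed walk $w_0$ at $o$, of cost at most $12R_0$ and of length $s_0\in[R_0/3000,12R_0]$.

We claim that every residue modulo $s_0$ is the length of a closed walk at $o$ of cost $O(R_0\log^3R_0)$. We may assume $s_0>1$. Take $R=3600R_0$, and let $\mathcal S\subset\bZ/s_0\bZ$ consist of the lengths of the closed walks at $o$ of cost at most $6R$. By Lemma \ref{lem:loop}, for each $0<j<s_0$ some $s\in\mathcal S$ has $\|js/s_0\|>1/20$.

We use the standard device of a dissociated set \cite{TV}. Choose a maximal subset $\{s_1,\dots,s_p\}\subset\mathcal S$ whose subset sums are distinct. Then $2^p\le s_0$, and every element of $\mathcal S$ is a combination of the $s_i$ with coefficients $0,\pm1$. By Cauchy--Schwarz, $\sum_i\|js_i/s_0\|^2\ge1/(400p)$. The nontrivial Fourier coefficients of a uniformly random subset sum therefore have modulus
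\[
\prod_i|\cos(\pi js_i/s_0)|\le\exp(-1/(100p)).
\]
For a sum of $\lceil100p\log s_0\rceil$ independent copies they are at most $1/s_0$. By Fourier inversion, this sum takes every value with positive probability. Thus each residue is a sum of $O(\log^3R_0)$ elements of $\mathcal S$, proving the claim.

To go from $u$ to $v$, follow the walks $u\to o$ and $o\to v$ of Lemma \ref{lem:hub}. Between them insert a closed walk from the claim that makes the total length congruent to $M$ modulo $s_0$. Then insert as many copies of $w_0$ as are needed to make the length equal to $M$. These copies cost at most $36000M$ in total.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
The laws on walks of length $M$ that satisfy (i) form a compact convex set. Given a probability vector $p$ on $\cE$, apply Lemma \ref{lem:exact} with $\ell=1+p/Q$. It gives such a law with $\sum_ep(e)n(e)/Q(e)\le KM$. Since $M$ does not depend on $p$, the minimax theorem provides one law that works for all $p$. This is (ii).
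\end{proof}

\section{Proof of Proposition \ref{prop:dio}}\label{app:dio}

We first bound the number of Rauzy paths with given return times. The argument is an integer version of the invertibility of Veech's induction on zippered rectangles \cite{V82}. The splitting $q=a+b$ below also appears in \cite[Section 2.1.3]{Mar}.

\begin{lemma}\label{lem:paths}
The return times of a path from $\sigma$ to $\sigma'$ satisfy $q\in\ran\Omega_{\sigma'}+\{0,1\}^d$. The number of paths with given $\sigma'$ and $q$ is at most $C(\max_\alpha q_\alpha)^{d-2g}$.
\end{lemma}

\begin{proof}
At each stage let $t$ and $s$ be the last letters of the top and bottom orders. Write $\alpha'$ and $\alpha''$ for the successors of $\alpha$ in these two orders. We carry along a splitting $q=a+b$, starting from $a=\mathbf 1$ and $b=0$.
\begin{itemize}
\item A top step moves $s$ to just after $t$ in the bottom order, and adds $q_t$ to $q_s$ and to $b_s$.
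\item A bottom step moves $t$ to just after $s$ in the top order, and adds $q_s$ to $q_t$ and to $a_t$.
\end{itemize}
Thus $a\ge1$ and $b\ge0$, with equality at the first top letter and the first bottom letter, respectively. Consider the numbers
\[
\Delta_\alpha=q_\alpha-a_{\alpha'}-b_{\alpha''}\quad(\alpha\ne s,t),\qquad\Delta_*=q_s+q_t-a_{s'}-b_{t''}.
\]
Initially $\Delta_\alpha=0$ and $\Delta_*=1$. Each step permutes these numbers. Indeed, a top step with $t''=s$ changes none of them. If $t''\ne s$, let $\beta$ be the letter with $\beta''=s$. Then the new $\Delta_s$ is the old $\Delta_*$, the new $\Delta_*$ is the old $\Delta_\beta$, and the others are unchanged. Bottom steps are symmetric. So one of the numbers is always $1$ and the rest are $0$.

After a top step we have $b_{t''}\ge q_t$. After a bottom step we have $a_{s'}>q_s$, and then $\Delta_*\ge0$ forces $b_{t''}<q_t$. Hence $(\sigma',a,b)$ determines the type of the last step, which can then be undone. Repeating this until $q=\mathbf 1$ recovers the whole path.

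At the end of the path, define $\tau_\alpha=a_{\alpha'}-a_\alpha$ for $\alpha\ne t$, and $\tau_t=b_t-b_{t''}$. For $\alpha\ne s,t$ we also have $\tau_\alpha=b_\alpha-b_{\alpha''}-\Delta_\alpha$. The sum of $\tau$ over the letters before $\alpha$ is therefore $a_\alpha-1$ in the top order, and $-b_\alpha$ or $-b_\alpha-1$ in the bottom order. This gives
\[
q+\Omega_{\sigma'}\tau\in\{0,1\}^d.
\]
For given $\sigma'$ and $q$, the integer vector $\tau$ lies in one of at most $2^d$ translates of $\ker\Omega_{\sigma'}$, which has dimension $d-2g$. Its entries are bounded by $\max q_\alpha$. Since $\tau$ determines $a$, and hence $b$, the count follows.
\end{proof}

\paragraph{Upper bound for $\eta$.}
By \eqref{rv}, the space $Y=\ran\Omega_{\sigma_n}+\bR q$ has dimension $r$. By Lemma \ref{lem:paths}, it belongs to a finite list of rational subspaces. The points $(i/q_1)q$, $0\le i<q_1$, lie in the compact group
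\[
\{y\in Y/(Y\cap\bZ^d):\ y_1=0\bmod1\},
\]
which has dimension $r-1$. By the pigeonhole principle, two of them are within $CN^{-1/(r-1)}$ of each other. Their difference is $\theta q$ with $\|\theta\|\ge1/q_1$, as required.

\paragraph{Lower bound for $\eta$.}
Let $N_0$ be a large power of $2$, and put $\eta_0=N_0^{-1/(r-1)}(\log N_0)^{-2}$. Fix $\sigma'$ and $x\in\{0,1\}^d$. We count the return vectors $q\in x+\ran\Omega_{\sigma'}$ of paths ending at $\sigma'$ that have all entries in $[N_0,2CN_0]$ and satisfy $\eta(q)\le\eta_0$. Choose $2g$ coordinates that determine the points of this affine space, and label one of them $1$.

Let $\theta\in(0,1)$ attain $\eta(q)$, and let $p$ be the integer vector nearest to $\theta q$. By \eqref{rv}, $q$ is primitive. If $p$ were proportional to $q$, then $p$ would be $0$ or $q$, and so $\|\theta\|\max q_\alpha\le\eta_0<1/2$. This is excluded by the definition of $\eta(q)$. Hence the integers $p_1q_\alpha-p_\alpha q_1$ are not all zero. They are all $O(\eta_0N_0)$, so
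\[
h:=\gcd(p_1,q_1)=O(\eta_0N_0).
\]
Given $(p_1,q_1)$, the residue of $p_1q_\alpha$ modulo $q_1$ thus has $O(\eta_0N_0/h)$ possible values. Each arises from $O(h)$ values of $q_\alpha$. So a pair $(p_1,q_1)$ accounts for $O((\eta_0N_0)^{2g-1})$ vectors $q$.

There are $O(N_0^2)$ pairs. If $r=2g+1$ there are fewer. In that case $x\notin\ran\Omega_{\sigma'}$, so we can fix an integer vector $w$ orthogonal to $\ran\Omega_{\sigma'}$ with $w\cdot q=w\cdot x\ne0$. Then $\|\theta\,w\cdot x\|=O(\eta_0)$, which confines $\theta$ to boundedly many intervals of length $O(\eta_0)$. Since here $r\ge3$ and $\eta_0N_0\ge1$, only $O(\eta_0N_0^2)$ pairs remain. In both cases the number of vectors $q$ is $O(N_0^{2g+1}\eta_0^{r-1})$.

By Lemma \ref{lem:paths}, each $q$ comes from $O(N_0^{d-2g})$ paths, and each path has measure at most $N_0^{-d}$. Summing over $\sigma'$ and $x$, the set of $\lambda$ that ever produce such a $q$ has measure
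\[
O(N_0\eta_0^{r-1})=O((\log N_0)^{-2}).
\]
This is summable over the powers of $2$. The Borel--Cantelli lemma, applied with $N_0\le N<2N_0$, completes the proof. \qed

\end{document}
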